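# How Short Can a Safe Screening Cut Be? A Threshold at Half the Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening cut for $k$-sparse ridge regression forbids one pattern of selected and unselected features. It is safe if it keeps every optimal solution. Existing rules find such cuts when a relaxation gap is small. We ask which cut length can be *guaranteed* in polynomial time on every instance with a unique optimal support. For incoherent instances, which include every data set once the ridge parameter is large enough, the answer is $k/2+O(1)$. A rule that exchanges two features always attains length $\lceil k/2\rceil+4$, and no safe rule guarantees a length below $k/2$ unless $\mathrm P=\mathrm{NP}$. Under the Almost-Exponential Time Hypothesis, rules that compare lower and upper bounds cannot guarantee length $(1-\delta)k$, whichever relaxation they use. We also show that short cuts remain hard without ties: guaranteeing a single cut of length $\ell\le k/20$ solves $(k/2)$-Clique on $n$ vertices in time $n^{O(\ell)}$.

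## 1 Introduction

Sparse ridge regression selects at most $k$ of $d$ features and shrinks their coefficients. Given rational data $X,Y$ and a ridge parameter $\gamma>0$, the problem is
$$v^*:=\min_{\beta\in\mathbb R^d}\ \|Y-X\beta\|_2^2+\gamma\|\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{$\mathcal P$}$$
Its mixed-integer formulation uses binaries $z\in\{0,1\}^d$ with $\mathbf 1^\top z\le k$ and $\beta_i(1-z_i)=0$.

Atamtürk and Gómez [2] showed how to fix individual binaries before branch-and-bound starts. Tan and Wang [15] extended this to *screening cuts*
$$\sum_{i\in S}z_i+\sum_{i\in N}(1-z_i)\le |S|+|N|-1,\tag{1}$$
where $S$ and $N$ are disjoint sets of features. The *length* of the cut is $|S|+|N|$. Their Screening Cut Generation (SCG) algorithm caps the length by a hyper-parameter, set to two or three in their experiments. It may return nothing.

If the optimal support is unique, there are $d$ safe cuts of length one, so the only obstacle to short cuts is computational. At the other extreme, two supports of size $k$ with different values give a safe cut of length $k$, which forbids the worse one. This suggests the following question:

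> *How long must a screening cut be allowed to be before an efficient rule is certain to find one?*

### 1.1 Main Contributions & Paper Organization

Section 2 reviews related work. Section 3 presents the results below. All but the last concern the incoherent instances of Definition 2.

| Type of rule | Guaranteed length | Assumption | Location |
|---|---|---|---|
| Exchange rule | $\lceil k/2\rceil+4$ is attained | none | Section 3.1 |
| Any safe rule | below $k/2$ is impossible | $\mathrm P\ne\mathrm{NP}$ | Section 3.2 |
| Any bound-based rule | $(1-\delta)k$ is impossible | Almost-ETH | Section 3.3 |
| Safe only when the optimum is unique | $O(1)$ is impossible | $\mathrm P\ne\mathrm{NP}$ | Section 3.4 |
| Safe only when the optimum is unique | $k^{1-\delta}$ is impossible | Almost-ETH | Section 3.4 |
| Any safe rule, general data, $\gamma=0$ | $(1-\delta)k$ is impossible | $\mathrm P\ne\mathrm{NP}$ | Section 3.5 |

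The first two rows are the main result. All guarantees are worst-case, and we report no experiments. Section 4 states what remains open. Proofs are in Appendix A.

### 1.2 Notation

Write $[d]=\{1,\dots,d\}$, and let $\mathbf 1_T$ be the indicator vector of $T$. The norm $\|u\|_{(r)}$ is the sum of the $r$ largest values $|u_l|$. Put
$$A:=X^\top X+\gamma I,\qquad c:=X^\top Y,\qquad g(T):=c_T^\top A_{TT}^{-1}c_T.$$
The *fit on $T$* is the vector $A_{TT}^{-1}c_T$ padded with zeros. Its objective value is $v(T)=\|Y\|_2^2-g(T)$. A set $T$ with $|T|\le k$ is *optimal* if $v(T)=v^*$. The cut $(S,N)$ in (1) *removes* such a set if $S\subseteq T$ and $T\cap N=\emptyset$. A cut is *safe* if it removes no optimal set.

## 2 Preliminary & Literature Review

The related work falls into three categories.

The first derives screening rules from relaxations. The rules in [2, 15] use the perspective relaxation, as does the extension to portfolio selection in [17]. Hou, Nguyen, Toh and Wang [7] obtain cuts of the form (1) from a stronger semidefinite relaxation. The basic criterion is as follows.

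**Proposition 1** (Restatement of [15, Theorem 1]). *Let $v_{\tt conic}$ be the value of the perspective relaxation, $\hat w$ the entrywise square of its optimal Fenchel multiplier, and $v_{\tt ub}\ge v^*$. If every set $T$ removed by $(S,N)$ satisfies*
$$v_{\tt conic}+\frac\gamma4\Big(\|\hat w\|_{(k)}-\sum_{i\in T}\hat w_i\Big)>v_{\tt ub},$$
*then every removed set has $v(T)>v_{\tt ub}$, so the cut is safe.*

*Such criteria depend on the gap. We seek a guarantee that does not, together with limits that apply to all relaxations.*

The second category uses local improvements. Swap conditions for sparse optimization appear in [3, 6]. Forbidding partial assignments that a local move improves is the idea behind dominance constraints [4, 9]. Our rule belongs to this family. Its analysis uses the Rayleigh-quotient form of subset regression [12] and cumulative coherence [16]. *What is new is that fixing about half of the support always forces some swap to improve, and that one half is best possible.*

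The third category concerns hardness. Sparse regression is hard to approximate [5], and backbones of formulas, the analogue of length-one cuts, are hard to find [8]. Excluding one answer pattern for several decision problems is studied as membership comparability [13, 14]. The hashing step in Section 3.4 adapts an idea of Sivakumar [14]. *Our setting differs because the rule chooses which variables appear in its cut, including any auxiliary variables of a reduction.*

Two of our consequences use the *Almost-Exponential Time Hypothesis* (Almost-ETH) of [10]. It states that 3SAT on $n$ variables has no $O(2^{n^{1-\delta}})$-time algorithm for any $\delta>0$. We do not assume ETH, whose refutation is reported there.

**Proposition 2** (Restatement of [10, Theorem 1 and Lemma 4]). *Assume Almost-ETH, and fix $\delta\in(0,1)$.*

1. *No polynomial-time algorithm, given an $n$-vertex graph and $k$, distinguishes the case of a $k$-clique from the case where all $k$-vertex subgraphs have at most $2^{-(\log n)^{1-\delta}}\binom k2$ edges.*
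2. *3SAT with $h$ clauses has no $O(2^{h^{1-\delta}})$-time algorithm.*

## 3 Main Results

**Definition 1** (Guaranteed length). A *rule* is a deterministic polynomial-time algorithm that returns one cut or nothing. It is *safe* if it never returns an unsafe cut. It *guarantees length $\ell(k)$* on a class of instances if, for all sufficiently large $k$, it returns a safe cut of length at most $\ell(k)$ on every instance in the class that has a unique optimal set.

A method that returns many cuts is covered by keeping its shortest one.

**Definition 2** (Incoherence). An instance is *$\varepsilon$-incoherent* if $k\ge10$, $d\ge2k$, and
$$\sum_{l\in U}\frac{|A_{il}|}{\sqrt{A_{ii}A_{ll}}}\le\frac{\varepsilon}{1+\varepsilon}\qquad\text{for all } i\in[d],\ U\subseteq[d]\setminus\{i\},\ |U|\le k.$$
For rational $\gamma>0$, the class $\mathcal I_\gamma$ consists of the $\frac1{25k}$-incoherent instances with ridge parameter $\gamma$.

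Since $A_{ii}\ge\gamma$, any data set satisfies this inequality once $\gamma\ge(1+1/\varepsilon)\max_{i,U}\sum_{l\in U}|(X^\top X)_{il}|$. Our lower bounds on $\mathcal I_\gamma$ also hold on every larger class.

### 3.1 Exchange Cut Generation Rule

If $c=0$, all feasible sets are optimal. Otherwise we rescale the coordinates of $\beta$, flip signs, and rescale $c$ so that
$$A_{ii}=1,\qquad c\ge0,\qquad\max_i c_i=1.\tag{2}$$
This multiplies every $g(T)$ by the same positive constant. For $0<\lambda<1$ and $i\neq j$, define $s_i=\sqrt{1-\lambda c_i^2}$ and
$$u^{ij}_l(\lambda):=\frac{A_{il}-\lambda c_ic_l}{s_i}-\frac{A_{jl}-\lambda c_jc_l}{s_j},\qquad l\in[d]\setminus\{i,j\}.$$
Note that $u^{ji}=-u^{ij}$. This vector controls the effect of exchanging $i$ for $j$.

**Lemma 1** (Exchange inequality). *Let $\beta$ be the fit on $T$, and suppose $\lambda:=1/g(T)\in(0,1)$. For $i\in T$ and $j\notin T$, set $T'=(T\setminus\{i\})\cup\{j\}$ and $\tilde\beta=\beta-\beta_ie_i+\beta_i(s_i/s_j)e_j$. If $c^\top\tilde\beta\ne0$, then*
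$$\frac1{g(T')}\le\frac1{g(T)}-\frac{2\beta_is_i}{(c^\top\tilde\beta)^2}\sum_{l\in T\setminus\{i\}}u_l^{ij}(\lambda)\beta_l.$$

We want to force the sign of the last sum by fixing few indices. Write $K:=k-1=2m+r$, with integers $m\ge0$ and $r\ge1$. For a vector $u$ with at least $2K$ entries, let $P(u)$ be the minimum of $\sum_{l\in U}u_l$ over the $K$-sets $U$ that contain the top $m+r$ entries and avoid the bottom $r$ entries. Ties are broken by index, and $P(u)$ is computed by sorting.

**Lemma 2** (Half of the entries force the sign). $\displaystyle\max\{P(u),P(-u)\}\ge\frac r{2K+r}\|u\|_{(K)}$.

The two lemmas are proved in Appendix A.1. They lead to the following algorithm.

> **Algorithm 1: Exchange Cut Generation**
>
> **Input:** a rational $\varepsilon$ and an $\varepsilon$-incoherent instance, normalized as in (2).
>
> 1. If $\min_i c_i<1-2\varepsilon$, return $S=\{i\}$ and $N=\{j\}$, where $c_i$ is smallest and $c_j=1$.
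> 2. Take any $k$-set $T_0$ and put $\lambda_0=1/g(T_0)$. Let $r$ be the least integer with $r\ge25\varepsilon k$ and $K-r$ even. Put $m=(K-r)/2$.
> 3. If all vectors $u^{ij}(\lambda_0)$ vanish, report that every $k$-set is optimal.
> 4. Otherwise choose the ordered pair $(i,j)$ maximizing $P(u^{ij}(\lambda_0))$. Let $S$ consist of $i$ and the top $m+r$ indices of this vector. Let $N$ consist of $j$ and its bottom $r$ indices. Return $(S,N)$.

**Theorem 1** (Exchange cuts). *Let $0<\varepsilon\le1/100$. On every $\varepsilon$-incoherent instance, Algorithm 1 either reports correctly that all $k$-sets are optimal, or returns a safe cut of length at most*
$$\big(\tfrac12+38\varepsilon\big)k+5.$$
*For $\varepsilon=1/(25k)$ the length is at most $\lceil k/2\rceil+4$. The algorithm can be implemented in polynomial time.*

The proof is in Appendix A.2. The main difficulty is that Lemma 1 involves the unknown optimal value, whereas the algorithm uses an arbitrary $\lambda_0$. No fixed additive error is acceptable, because all $k$-sets may have nearly the same value. We show that the vectors $u^{ij}(\lambda_0)$ themselves bound the spread of these values. The error from using $\lambda_0$ is therefore always smaller than the margin supplied by Lemma 2.

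### 3.2 One Half Is Optimal

Our lower bounds on $\mathcal I_\gamma$ share one embedding, proved in Appendix A.3.

**Lemma 3** (Embedding). *Let $k\ge10$ and $d\ge2k$. Let $Q\in\mathbb Z^{d\times d}$ be symmetric, and put $q(T)=\mathbf 1_T^\top Q\mathbf 1_T$. In polynomial time one can compute integer data $X,Y$ and an integer $D$ with the following properties for every $\gamma>0$. The instance lies in $\mathcal I_\gamma$, its optimal sets have size $k$, and with $\kappa=D+\gamma$,*
$$\kappa^2g(T)=\kappa|T|-q(T)+\rho(T),\qquad 0\le\rho(T)\le\tfrac13.$$
*Moreover, $\rho(T)=0$ whenever $Q\mathbf 1_T=0$.*

In particular, a unique minimizer of $q$ over $k$-sets is the unique optimal set.

**Theorem 2** (Threshold). *Fix $\gamma>0$. Unless $\mathrm P=\mathrm{NP}$, no safe rule guarantees a length below $k/2$ on $\mathcal I_\gamma$.*

The proof, in Appendix A.4, shows that it is NP-hard to distinguish instances with a unique optimal set from instances with no safe cut of length below $k/2$.

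**Corollary 1.** *If $\mathrm P\ne\mathrm{NP}$, the best length that a safe rule can guarantee on $\mathcal I_\gamma$ is $\lceil k/2\rceil$, up to an additive term of at most four.*

### 3.3 Limits of Bound-Based Rules

**Definition 3.** A rule is *bound-based* if, together with its cut, it returns a rational $v_{\tt ub}$ such that $v^*\le v_{\tt ub}\le v(T)$ for every removed set $T$.

This covers the rules of [2, 7, 15], combined with any polynomial-time heuristic for $v_{\tt ub}$. It also covers bounds from any other tractable relaxation, from probing, or from polynomially many branch-and-bound nodes.

**Theorem 3.** *Fix $\gamma>0$ and a rational $\delta\in(0,1)$. Suppose a bound-based rule guarantees length $(1-\delta)k$ on $\mathcal I_\gamma$. Then one can distinguish in polynomial time graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have at most $\frac{\delta^2}2\binom k2$ edges. Hence no such rule exists under Almost-ETH.*

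The proof is in Appendix A.5. Under this hypothesis, Algorithm 1 improves on the guarantee of every bound-based rule by a factor tending to two. It avoids the barrier by comparing each removed set with its own neighbor, so no single incumbent has to beat all removed sets.

### 3.4 Hardness Without Ties

Theorem 2 uses the requirement that a safe rule keep all optimal sets when there are many. The next result places no requirement on such instances. It therefore also applies to rules that keep only one optimal solution, such as symmetry breaking.

**Theorem 4.** *Fix $\gamma>0$. Let $\ell(k)$ be a positive integer, computable in time polynomial in $k$, with $\ell(k)\le k/20$ for large $k$. Suppose a rule, safe or not, guarantees length $\ell(k)$ on $\mathcal I_\gamma$. Then one can decide whether an $n$-vertex graph has an $h$-clique in time $n^{O(\ell(2h))}$.*

**Corollary 2.** *Guaranteeing a constant length implies $\mathrm P=\mathrm{NP}$. Guaranteeing length $k^{1-\delta}$, for any $\delta>0$, refutes Almost-ETH.*

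The proofs are in Appendix A.6. A random set $S$ of size $\ell$ lies inside the unique optimal set with probability at most $2^{-\ell}$. A random cut is thus almost always safe, and the whole difficulty lies in being certain.

### 3.5 The Zero-Ridge Limit

Theorem 1 does not extend to general data without the ridge term.

**Proposition 3.** *Fix $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no safe rule guarantees length $(1-\delta)k$ on the class of all instances with $\gamma=0$.*

The proof is in Appendix A.7. Here $v(T)$ is the least-squares value on $T$. As in the mixed-integer formulation, an optimal set may contain features with zero coefficients.

## 4 Conclusion & Future Directions

On incoherent instances, the shortest safe cut that can be guaranteed has length $k/2+O(1)$, unless $\mathrm P=\mathrm{NP}$. An exchange rule attains this length, and under Almost-ETH bound-based rules do not.

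Three questions remain open. First, we do not know the threshold for coherent data with $\gamma>0$, where our lower bounds apply but Algorithm 1 does not. Second, we do not know whether $k/2$ is also the threshold for rules that keep only one optimal solution. Third, one may ask for the largest guaranteed potential screening ability in the sense of [15]. This is a different problem, because a long cut with small $S$ can remove many sets.

## A Proofs in Section 3

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $M=A-\lambda cc^\top$, so that $M_{ii}=s_i^2$. Since $\beta^\top A\beta=c^\top\beta=g(T)$, we have $\beta^\top M\beta=0$. Passing from $\beta$ to $\tilde\beta$ preserves the diagonal contribution $\beta_i^2s_i^2$. Only the cross terms change, so
$$\tilde\beta^\top M\tilde\beta=2\beta_is_i\sum_{l\in T\setminus\{i\}}\Big(\frac{M_{jl}}{s_j}-\frac{M_{il}}{s_i}\Big)\beta_l=-2\beta_is_i\sum_{l\in T\setminus\{i\}}u_l^{ij}(\lambda)\beta_l.$$
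By the Cauchy–Schwarz inequality,
$$\frac1{g(T')}\le\frac{\tilde\beta^\top A\tilde\beta}{(c^\top\tilde\beta)^2}=\lambda+\frac{\tilde\beta^\top M\tilde\beta}{(c^\top\tilde\beta)^2}.\qquad\square$$

*Proof of Lemma 2.* Sort the entries as $u_1\ge\dots\ge u_D$, where $D\ge2K$. Let $\Phi=\max\{P(u),P(-u)\}$. Then
$$P(u)=\sum_{l=1}^{m+r}u_l+\sum_{l=D-r-m+1}^{D-r}u_l,\qquad P(u)+P(-u)=\sum_{l\le r}u_l-\sum_{l>D-r}u_l.$$
Let $\mu$ be the point of $[u_{D-r+1},u_r]$ closest to zero. The last difference equals the sum of $|u_l-\mu|$ over the first $r$ and last $r$ indices. These indices include the $r$ largest such values, so $\|u-\mu\mathbf 1\|_{(r)}\le2\Phi$.

If $\mu>0$, then $\mu=u_{D-r+1}$, and all $K$ terms of $P(u)$ are at least $\mu$. The case $\mu<0$ is symmetric. Hence $K|\mu|\le\Phi$, and
$$\|u\|_{(K)}\le K|\mu|+\frac Kr\|u-\mu\mathbf 1\|_{(r)}\le\Big(1+\frac{2K}r\Big)\Phi.\qquad\square$$

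### A.2 Proof of Theorem 1

Let $\beta$ be the fit on a set $T$ with $|T|\le k$. The normal equations give $\|\beta\|_\infty\le1+\frac\varepsilon{1+\varepsilon}\|\beta\|_\infty$. Therefore
$$\|\beta\|_\infty\le1+\varepsilon,\qquad\sum_{l\ne i}|A_{il}\beta_l|\le\varepsilon\quad\text{for all }i\in[d].\tag{3}$$

**Case 1: the algorithm stops in line 1.** Suppose $i\in T$ and $j\notin T$, and put $\beta'=\beta-\beta_ie_i$. Starting from $\beta'$, optimizing the single coordinate $a\in\{i,j\}$ lowers the objective by $(c_a-(A\beta')_a)^2$.

For $a=i$ this restores $\beta$, and by (3) the decrease is at most $(c_i+\varepsilon)^2<(1-\varepsilon)^2$. For $a=j$ the decrease is at least $(1-\varepsilon)^2$. So $T$ is not optimal, and the cut is safe.

**Case 2: all $c_l$ lie in $[1-2\varepsilon,1]$.** By (3),
$$1-3\varepsilon\le\beta_l\le1+\varepsilon\qquad(l\in T).\tag{4}$$
Also $c_j-(A\beta)_j\ge1-3\varepsilon>0$ for $j\notin T$. Adding a feature thus always helps, so optimal sets have size $k$.

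For a $k$-set, $g(T)=\sum_l c_l\beta_l\ge0.95k$. Let $\Lambda$ be the smallest interval containing $1/g(T)$ for all $k$-sets $T$, and let $\omega$ be its length. For $\lambda\in\Lambda$ we have $k\lambda\le1/0.95$ and $s_i^2\ge1-\lambda\ge17/19$. In particular,
$$s_i\ge0.94,\qquad s_i^{-2}\le1.12,\qquad s_i^{-3}\le1.2.$$
Define
$$\eta=\max_{i\neq j}\|u^{ij}(\lambda_0)\|_{(K)},\qquad\xi=\max_{i\ne j}\ \max_{\lambda\in\Lambda}\|u^{ij}(\lambda)-u^{ij}(\lambda_0)\|_{(K)}.$$

*Step 1: bounding $\omega$.* In Lemma 1, every exchange from a $k$-set satisfies
$$c^\top\tilde\beta\ge0.95(k-1)+0.95\cdot0.94\ge0.94k.$$
One exchange therefore increases $1/g$ by at most
$$\frac{2(1.01)^2}{(0.94k)^2}(\eta+\xi)\le\frac{2.4}{k^2}(\eta+\xi).$$
At most $k$ exchanges lead from a best $k$-set to a worst one. Hence
$$\omega\le2.4(\eta+\xi)/k.\tag{5}$$

*Step 2: bounding $\xi$.* Put $t_i=c_i/s_i$. Differentiation gives
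$$\frac{d}{d\lambda}u_l^{ij}=c_l(t_j-t_i)+\frac\lambda2c_l(t_j^3-t_i^3)+\frac{c_i^2A_{il}}{2s_i^3}-\frac{c_j^2A_{jl}}{2s_j^3}.$$
The function $x\mapsto x/\sqrt{1-\lambda x^2}$ has derivative at most $1.2$ on $[0,1]$. Thus $|t_j-t_i|\le2.4\varepsilon$ and $|t_j^3-t_i^3|\le3\cdot1.12\cdot2.4\varepsilon$. Using incoherence for the last two terms,
$$\Big\|\frac d{d\lambda}u^{ij}\Big\|_{(K)}\le2.4\varepsilon K+4.3\varepsilon+1.2\varepsilon\le3\varepsilon k.$$
Together with (5), this gives $\xi\le3\varepsilon k\omega\le7.2\varepsilon(\eta+\xi)$, and so
$$\xi\le7.8\,\varepsilon\eta.\tag{6}$$
If $\eta=0$, then $\omega=0$ by (5) and (6). The report in line 3 is therefore correct.

*Step 3: safety.* Suppose $\eta>0$. We have $25\varepsilon k\le r<25\varepsilon k+2\le K$, so $r/(2K+r)\ge11\varepsilon$. By Lemma 2 and $u^{ji}=-u^{ij}$, the chosen pair has $P(u^{ij}(\lambda_0))\ge11\varepsilon\eta$. In particular, every removed $k$-set $T$ satisfies
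$$\sum_{l\in T\setminus\{i\}}u_l^{ij}(\lambda_0)\ge10\varepsilon\eta.\tag{7}$$
By (4), $|\beta_l-(1-\varepsilon)|\le2\varepsilon$ on $T$. With $\lambda=1/g(T)$, inequalities (6) and (7) yield
$$\sum_{l\in T\setminus\{i\}}u_l^{ij}(\lambda)\beta_l\ge(1-\varepsilon)10\varepsilon\eta-2\varepsilon\eta-(1+\varepsilon)\xi\ge(9.9-2-7.88)\varepsilon\eta>0.$$
By Lemma 1, exchanging $i$ for $j$ strictly improves $T$. So the cut is safe.

*Step 4: length.* The length is
$$m+2r+2=\frac{k-1+3r}2+2<\frac k2+37.5\varepsilon k+4.5.$$
If $\varepsilon=1/(25k)$, then $r=1$ for even $k$ and $r=2$ for odd $k$. The length is then at most $\lceil k/2\rceil+4$.

*Step 5: finite precision.* The numbers $c_i^2$ and $\lambda_0$ are rational. Each entry $u_l^{ij}(\lambda_0)$ has the form $a-b$, where $a^2$ and $b^2$ are computable rationals and the signs of $a,b$ are known. When the signs agree, write it as $(a^2-b^2)/(a+b)$. In polynomial time we can thus test each entry for zero and approximate it with relative error $\varepsilon/2$.

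Run line 4 on these approximations, keeping $u^{ji}=-u^{ij}$. The sum in (7) is then at least $11\varepsilon(1-\varepsilon/2)\eta-\varepsilon\eta/2\ge10\varepsilon\eta$, so Step 3 still applies. $\square$

### A.3 Proof of Lemma 3

Let $b=1+\sum_{i,j}|Q_{ij}|$ and $D=30kb^2$. With $w_{ij}=e_i+\operatorname{sgn}(Q_{ij})e_j$,
$$DI+Q=I+\sum_{i<j}|Q_{ij}|\,w_{ij}w_{ij}^\top+\sum_i\Big(D-1+Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Big)e_ie_i^\top.$$
All weights are nonnegative integers. Binary expansion writes each as a sum of logarithmically many squares, since a power of two is a sum of at most two squares. This gives an integer matrix $X$ that contains an identity block and has $X^\top X=DI+Q$. Let $Y$ be one on the rows of that block and zero elsewhere. Then $c=\mathbf 1$ and $A=\kappa I+Q$.

Each sum in Definition 2 is at most $b/(\kappa-b)\le1/(25k+1)$, so the instance lies in $\mathcal I_\gamma$. For $R=Q_{TT}$,
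$$\kappa^2(\kappa I+R)^{-1}=\kappa I-R+R(\kappa I+R)^{-1}R.$$
This gives the stated formula with $\rho(T)=(R\mathbf 1)^\top(\kappa I+R)^{-1}(R\mathbf 1)$. We have $0\le\rho(T)\le b^2/(\kappa-b)\le1/3$, and $\rho(T)=0$ if $Q\mathbf 1_T=0$. Finally, $|q(T)|\le b$ and $\kappa>2b+1$, so optimal sets have size $k$. $\square$

### A.4 Proof of Theorem 2

We reduce from Clique [11]. Let $G$ be a graph on $[n]$ with adjacency matrix $B$, and let $k$ be the target size. Add isolated vertices and then universal vertices, raising $k$ by the number of the latter. We may thus assume that $k$ is sufficiently large, that $n\ge3k$, and that vertex $n$ is adjacent to all others.

**Construction.** The features are the arcs of the complete digraph on $\{0,\dots,n\}$, except the arc $(0,n)$. Give the arc $f=(a,b)$ the vector $w_f=e_a-e_b\in\mathbb Z^n$, where $e_0=0$. For a $k$-set $T$, put $x=x(T)=\sum_{f\in T}w_f$. Define
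$$q_1(x)=k\|x\|_2^2-(\mathbf 1^\top x)^2,\qquad q_2(x)=(k-1)\|x\|_2^2-x^\top Bx.$$

We have $|\mathbf 1^\top x|\le k$. By integrality, $|\mathbf 1^\top x|\le\|x\|_1\le\|x\|_2^2$. Hence $q_1(x)\ge0$, with equality exactly when $x=0$ or $x=\pm\mathbf 1_C$ with $|C|=k$.

Let $y$ be either the positive part $x^+$ or the negative part $x^-$. Then $\|y\|_1\le\min\{k,\|y\|_2^2\}$, so
$$y^\top By\le\|y\|_1^2-\|y\|_2^2\le(k-1)\|y\|_2^2.$$
Since $(x^+)^\top Bx^-\ge0$, it follows that $q_2(x)\ge0$. For $|C|=k$, we have $q_2(\pm\mathbf 1_C)=0$ exactly when $C$ is a clique.

Let $H$ be the symmetric integer matrix with
$$x^\top Hx=2^{n+1}k^2\big(q_1(x)+q_2(x)\big)-\sum_{a\in[n]}2^ax_a^2.$$
Apply Lemma 3 to $Q_{ff'}=w_f^\top Hw_{f'}$, for which $q(T)=x^\top Hx$. Since $|x_a|\le k$, each $k$-set is of one of three kinds:

- $x=0$. Then $Q\mathbf 1_T=0$, so $q(T)=\rho(T)=0$.
- $x=\pm\mathbf 1_C$ for a $k$-clique $C$. Then $q(T)=-\sum_{a\in C}2^a$.
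- Otherwise $q(T)\ge1$.

**If $G$ has a $k$-clique, the optimal set is unique.** Let $C$ be the unique $k$-clique maximizing $\sum_{a\in C}2^a$. It contains the universal vertex $n$. The equation $x=\mathbf 1_C$ forces all $k$ arcs to end at $0$, so its only solution is $T=\{(a,0):a\in C\}$. The equation $x=-\mathbf 1_C$ has no solution, because it would require the missing arc $(0,n)$.

**If $G$ has no $k$-clique, no short cut is safe.** By Lemma 3, every $k$-set with $x(T)=0$ is now optimal. Let $|S|+|N|<k/2$ and put $N'=N\cup\{(0,n)\}$. Then $2|S|+|N'|\le k$. Call a vertex *fresh* if it meets no arc of $S\cup N'$. There are at least $k$ fresh vertices.

Start from $S$, and treat each arc of $S$ whose reverse is not in $S$ as follows. If the reverse is not in $N'$, add it. Otherwise add a two-arc return path through an unused fresh vertex. The result is a union of arc-disjoint directed cycles that avoids $N'$ and has at most $2|S|+|N'|\le k$ arcs.

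If some arc was added, subdivide it with unused fresh vertices until there are exactly $k$ arcs. If none was added, add a directed cycle of length $k-|S|\ge2$ on fresh vertices. The resulting set $T$ has $x(T)=0$ and is removed by $(S,N)$. So the cut is not safe.

A safe rule with the stated guarantee therefore returns a cut of length below $k/2$ if and only if $G$ has a $k$-clique. $\square$

### A.5 Proof of Theorem 3

Bounded values of $k$ are handled by enumeration, so let $k\ge2/\delta$ be sufficiently large. Add $2k$ isolated vertices to the graph. Let $[d]$ be the resulting vertex set, $B$ the adjacency matrix, and $e(T)$ the number of edges inside $T$. Apply Lemma 3 to
$$Q=-2^{d+1}B-\operatorname{diag}(2^1,\dots,2^d).$$
Then $q(T)=-2^{d+2}e(T)-\sum_{i\in T}2^i$, so the optimal set is unique. Put
$$E=\binom{\lceil\delta k\rceil}2>\frac{\delta^2}2\binom k2,\qquad\tau=\|Y\|_2^2-\frac{\kappa k+2^{d+2}E}{\kappa^2}.$$
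By Lemma 3, a $k$-set satisfies $v(T)\le\tau$ if and only if $e(T)\ge E$. Run the rule to obtain $(S,N)$ and $v_{\tt ub}$.

Suppose the graph has a $k$-clique. At least $\lceil\delta k\rceil$ of its vertices lie outside $S\cup N$, and $|S|+\lceil\delta k\rceil\le k$. Add that many of them to $S$, and complete the result to a $k$-set $T$ avoiding $N$. This set is removed and has $e(T)\ge E$, so $v_{\tt ub}\le v(T)\le\tau$.

In the other case, every $k$-set has $e(T)<E$, so $v_{\tt ub}\ge v^*>\tau$. Comparing $v_{\tt ub}$ with $\tau$ distinguishes the two cases. Proposition 2(1) gives the final assertion. $\square$

### A.6 Proofs of Theorem 4 and Corollary 2

We build instances in which a hash of a hidden clique determines which pattern occurs in the optimal set. Any safe cut then excludes one hash value.

We may assume that $h\le n$ is sufficiently large. Put $k=2h$, $\ell=\ell(k)$ and $t=4\ell$. Choose a prime $p\in[n^{15},2n^{15}]$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and identify the vertices with its first $n$ elements.

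**Step 1: features.** There are $k-2\ell$ *slots*, which will hold a word
$$(x,a,b)\in\mathbb F_p^{\,k-10\ell}\times\mathbb F_p^{\,t}\times\mathbb F_p^{\,t}.$$
Note that $k-10\ell\ge h$. For each slot $s$ and symbol $v\in\mathbb F_p$, create $2k$ positive and $2k$ negative features. Number the features by $[d]$, where $d\le16n^2p$.

For a $k$-set $T$, let $y_{s,v}$ be the number of its positive features of type $(s,v)$ minus the number of its negative ones. This is linear in $z=\mathbf 1_T$. We say that $T$ *encodes* a word if $y_{s,v}=1$ when slot $s$ holds $v$, and $y_{s,v}=0$ otherwise.

Every word is encoded by some $k$-set. Every encoding set contains $\ell$ disjoint *cancelling pairs*, each made of a positive and a negative feature of one type. On encoding sets, a function $\phi$ of the symbol in slot $s$ equals $\sum_v\phi(v)y_{s,v}$, which is linear in $z$. Likewise, a function of two symbols is quadratic in $z$.

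**Step 2: prices.** Choose distinct primes $p_1,\dots,p_4\in(\sqrt d,16\sqrt d]$. Consider the zero vector in $\mathbb Z^d$, together with both signs of the indicator of each residue class modulo $fp_e$, for $f\le n^3$ and $e\le4$. There are $O(n^7\sqrt p)\le p$ such vectors. List them as $(\pi_v)_{v\in\mathbb F_p}$, with repetitions, and put $\pi^a=\sum_{j=1}^t\pi_{a_j}$.

*Claim.* Given a cut $(S,N)$ of length at most $\ell$, one can compute $a(S,N)\in\mathbb F_p^t$ whose price vector equals $4$ on $S$, equals $-4$ on $N$, and lies in $[-1,1]$ elsewhere.

To prove this, note that the product of the pairwise differences in $S\cup N$ has at most $\ell^2\log_2d=O(n^2\log n)$ prime factors. So the elements of $S\cup N$ are distinct modulo some prime $f\le n^3$. For each $i\in S\cup N$, take the four indicators of the classes of $i$ modulo $fp_1,\dots,fp_4$. Use the plus sign if $i\in S$ and the minus sign if $i\in N$. Pad with zero vectors.

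An index $i'\notin S\cup N$ is congruent modulo $f$ to at most one such $i$. It is congruent to that $i$ modulo at most one $p_e$, because $p_ep_{e'}>d$. This proves the claim.

**Step 3: the instance.** Given $H\in\mathbb F_p^{t\times h}$, minimize the following integer quadratic polynomials in $z$ lexicographically over $k$-sets:

1. $\sum_s\big[\sum_vy_{s,v}(y_{s,v}-1)+(\sum_vy_{s,v}-1)^2\big]$;
2. $\sum_{j\le t}\big(\sum_{s\le h}(H_{js}x_s\bmod p)-a_j-pb_j\big)^2$;
3. the number of pairs $s<s'\le h$ for which $x_s,x_{s'}$ are not adjacent vertices;
4. $\sum_sp^sx_s$;
5. $-\sum_i\pi^a_iz_i$;
6. $\sum_i2^iz_i$.

Items 2–5 are written in terms of $y$ as in Step 1. Integer weights of polynomial bit length combine the six items into one polynomial. After doubling it, dropping the constant term and using $z_i^2=z_i$, we can apply Lemma 3. By item 6, the resulting instance has a unique optimal set $T^*$.

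Item 1 is nonnegative and vanishes exactly on encoding sets. For each $x$, item 2 vanishes for exactly one pair $(a,b)$, and that pair has $a=H(x_1,\dots,x_h)^\top$. Items 3 and 4 then select a vector $x$ that does not depend on $H$. Let $x^*$ consist of its first $h$ entries. It lists an $h$-clique if one exists.

**Step 4: a safe cut excludes a hash value.** We show that if $Hx^*=a(S,N)$, then $(S,N)$ removes $T^*$. By item 5, the set $T^*$ maximizes the total price among the $k$-sets with the same $y$.

Suppose $T^*$ contains some $i\in N$. There is a feature of the same type and sign outside $T^*\cup N$, since $k+\ell<2k$. Replacing $i$ by it raises the price by at least $3$, a contradiction.

Suppose $T^*$ omits some $i\in S$. At most $\ell-1$ of its $\ell$ cancelling pairs meet $S$. Delete a pair that does not, losing at most $2$. Add $i$ together with an oppositely signed feature of its type outside $T^*\cup N$, gaining at least $3$. This preserves $y$ and raises the price, again a contradiction.

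Hence the cut returned by the rule satisfies $Hx^*\ne a(S,N)$.

**Step 5: recovering $x^*$.** Let $L\subseteq\mathbb F_p^s$ be a list with $|L|\ge p^{2t}$. We first find $H\in\mathbb F_p^{t\times s}$ with $H(L)=\mathbb F_p^t$.

For a uniformly random $H$, the expected number of ordered pairs in $L^2$ with equal images is at most $|L|+|L|^2/p^t$. Fix the entries of $H$ one at a time without increasing this conditional expectation. The expectation is easy to compute, since each pair collides in each row with conditional probability $0$, $1$ or $1/p$, independently across rows. For the resulting $H$, the Cauchy–Schwarz inequality gives
$$|H(L)|\ge\frac{|L|^2}{|L|+|L|^2/p^t}>p^t-\frac{p^{2t}}{|L|}\ge p^t-1.$$
So $H(L)=\mathbb F_p^t$.

Now, for $s=1,\dots,h$, maintain a list $L$ containing $(x_1^*,\dots,x_s^*)$. First extend every previous candidate by every symbol. While $|L|\ge p^{2t}$, compute $H$ as above, pad it with zero columns, and run the rule on the instance of Step 3. Delete all candidates with image $a(S,N)$. At least one candidate is deleted, and by Step 4 the true prefix survives.

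The list never exceeds $p^{2t+1}$ elements. At the end, test each remaining candidate for being a clique. The total time is $p^{O(t)}=n^{O(\ell)}$. $\square$

*Proof of Corollary 2.* For constant $\ell$, Theorem 4 solves Clique in polynomial time. For the second assertion, we may decrease $\delta$ to a rational in $(0,1)$ and take $\ell(k)=\lceil k^{1-\delta}\rceil$. A 3SAT formula with $h$ clauses reduces to $h$-Clique on at most $3h$ vertices [11]. It can therefore be decided in time $2^{O(h^{1-\delta}\log h)}$, which refutes Almost-ETH by Proposition 2(2). $\square$

### A.7 Proof of Proposition 3

We use the following gap version of set cover [1]. For every integer constant $C\ge2$, it is NP-hard to distinguish set systems whose universe can be partitioned into $t$ member sets from those with no cover by at most $Ct$ member sets.

Take $C\ge1/\delta$ sufficiently large, and put $k=Ct$. In $\mathbb R^{k-1}$, let $w_l=e_l$ for $l<k$ and $w_k=-\mathbf 1$. The response is $Y=(\mathbf 1,0)$, where the first block is indexed by the universe. The columns are $k$ copies of $(\mathbf 1_F,0)$ for each member set $F$, together with $k$ extra columns $(\mathbf 1/k,w_l)$. The extra columns sum to $Y$, so $v^*=0$.

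An exact fit that uses one extra column must use all $k$ of them. An exact fit that uses none yields a cover. Thus, if no cover by at most $k$ sets exists, the extra columns form the unique optimal set.

If a partition into $t$ sets exists, let $|S|+|N|\le(1-\delta)k\le k-t$. Choose a copy of each part outside $N$, and add $S$. This set has at most $k$ features, is optimal, and is removed by $(S,N)$. So no such cut is safe.

A safe rule guaranteeing length $(1-\delta)k$ would therefore distinguish the two cases. $\square$
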